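\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\dc{d_\mathrm{c}} \def\ds{d_\mathrm{s}}
\def\qc{q_\mathrm{c}} \def\qs{q_\mathrm{s}} \def\qu{q_\mathrm{u}}

\begin{document}

\title{The Error Floor of Quantized Federated Split Learning Is Logarithmic in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-precision weights reduce the energy that federated split learning (FSL) spends on training, but they leave an error floor that further rounds do not remove. For their green quantized FSL (GQ-FSL) scheme with $L$-smooth, $\mu$-strongly convex losses, Roth and Lampe bounded this floor by $O(\kappa\sqrt{L\Gamma Z}+\kappa LZ)$. Here $\kappa=L/\mu$, $\Gamma$ measures data heterogeneity, and $Z$ bounds the variance of the weight quantizer. For the same recursion, learning rate and final model, we prove that the floor is at most $(L-\mu)Z(\ln\kappa+12)/24$. Heterogeneity drops out, the bound is linear in $Z$, and the condition number enters only through its logarithm. We then show that neither the logarithm nor the constant $1/24$ can be improved. In high dimension there is a fixed loss on which stochastic rounding drives the model uphill periodically, so that the expected gap returns infinitely often to $(L-\mu)Z(\ln\kappa-O(\ln\ln\kappa))/24$. These results determine the worst-case floor up to absolute constants for every $\kappa$, and with the exact leading constant as $\kappa\to\infty$.
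\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a neural network on wireless devices is limited by their batteries, memory and links. Federated learning (FL) \cite{mcmahan} keeps the data on the devices, and federated split learning (FSL) \cite{thapa} also moves most layers to an edge server. A further saving comes from evaluating the network at low-precision weights while accumulating the updates in full precision \cite{bc}. The resulting gradients are biased even when the quantizer is not, so training approaches an error floor. This floor decides which precision levels can meet a target accuracy.

Roth and Lampe \cite{roth} combine these ideas in green quantized FSL (GQ-FSL). The $\dc$ client-side and $\ds$ server-side weights are stochastically rounded to $\qc$ and $\qs$ bits. For $L$-smooth, $\mu$-strongly convex losses, write
\begin{equation}
Z=\frac{\dc}{2^{2\qc}}+\frac{\ds}{2^{2\qs}},\qquad \kappa=\frac L\mu .
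\end{equation}
Their Theorem~1 bounds the expected optimality gap after $T$ rounds by an $O(1/T)$ term plus the floor
\begin{equation}\label{eq:old}
\frac\kappa2\Big[(\alpha-\mu)Z+\frac{2L\Gamma}{\alpha}\Big],
\end{equation}
where $\Gamma$ measures heterogeneity and $\alpha>L$ is a tunable parameter. For $\Gamma>0$ and small $Z$, the best $\alpha$ gives about $\kappa\sqrt{2L\Gamma Z}$. This paper determines how large the floor of that algorithm can actually be.

\subsection{Related Works}
The analysis in \cite{roth} refines that of Kim et al. \cite{kim} for quantized FL, which builds on FedAvg results with unquantized local training \cite{lifedavg,zheng}. These proofs bound the distance to the minimizer and then multiply by $L/2$. Even with the heterogeneity term removed, this route gives a floor of order $\kappa LZ$ (see Corollary~\ref{cor}).

In centralized training, Li et al. \cite{litrain} bound the loss of the averaged full-precision weights with a floor linear in the grid spacing. For deterministic rounding and one trained layer, Eamaz \cite{eamaz} obtains a sharp bound, quadratic in the spacing, on the time-averaged loss of the rounded weights. A gradient taken at a perturbed point is also an inexact oracle in the sense of Devolder, Glineur and Nesterov \cite{dgn}, which gives a floor $O(LZ)$ for averaged iterates. These bounds for averages do not control the final model, which is the subject of \cite{roth}.

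For the subgradient method, the final iterate loses a factor logarithmic in the number of steps \cite{shamir,harvey}, and Zamani and Glineur \cite{zamani} found the exact rate for constant steps. Grimmer and Shen \cite{grimmer} and Condat and Richt\'arik \cite{condat} control the final iterate of unbiased stochastic gradient descent by a Moreau envelope whose parameter shrinks to zero. We use that potential, with a modified schedule that absorbs the bias. Our lower bound borrows the idea of climbing a maximum of affine functions from \cite{harvey,zamani}, and the use of convex interpolation \cite{thg} to produce cycles from \cite{goujaud}. The additional difficulty here is that no adversary chooses the gradient errors and the learning rate tends to zero. The climb must be produced by unbiased, independent rounding on one fixed smooth loss. We know of no earlier result that identifies how the final-iterate floor of stochastic rounding depends on $\kappa$.

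\subsection{Contributions and Organization}
Our results are the following.
\begin{itemize}
\item We replace \eqref{eq:old} by $(L-\mu)Z(\ln\kappa+12)/24$, which is smaller for all parameter values. The algorithm is unchanged, and no further regularity of the losses is needed. In the $1/T$ term, the factor $\kappa$ also becomes logarithmic.
\item We prove a lower bound with the same leading term. It holds with identical clients and exact gradients, for any participation level and any number of local iterations.
\item We deduce the order of the worst-case floor for every $\kappa$. For the ResNet-18 constants of \cite{roth} and target accuracy $0.1$, the least uniform precision that works for all admissible losses is exactly $10$ bits, whereas \eqref{eq:old} requires $15$.
\end{itemize}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:conv} states the bounds. Section~\ref{sec:num} evaluates them, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

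\section{The GQ-FSL Framework}\label{sec:model}
This section fixes the objective, the quantizer and the training recursion.

\subsection{FSL System Model}
There are $N$ clients with equally large datasets and losses $F_1,\dots,F_N$ on $\R^d$, where $d=\dc+\ds$. The objective $F=\frac1N\sum_kF_k$ has minimizer $w^*$, and $\Gamma=F(w^*)-\frac1N\sum_k\min F_k$. The first $\dc$ coordinates form the client-side submodel. Taking $\ds=0$ gives quantized FL.

\subsection{Quantization Scheme}
A coordinate with precision $q_i$ has grid spacing $\Delta_i=2^{1-q_i}$. The quantizer $Q$ rounds each coordinate independently to one of its two neighboring grid points, with probabilities such that $\E Q(w)=w$. Thus $\E\|Q(w)-w\|^2\le Z$. We use the classical description of this operation by dithering \cite{schuchman}.

\begin{lemma}\label{lem:dither}
Let $U$ be uniform on $\prod_i[-\Delta_i/2,\Delta_i/2]$, and let $X$ be the grid point nearest to $w+U$. Then $X$ has the law of $Q(w)$, and for every $y\in\R^d$,
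\begin{equation}
\E\|X-(y+U)\|^2=\|w-y\|^2+Z/3 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The probability that $w_i+U_i$ exceeds the midpoint of the cell containing $w_i$ is the fractional part of $w_i/\Delta_i$. This gives the law of $X$. Since $w_i+U_i$ is uniform modulo $\Delta_i$, the error $X_i-w_i-U_i$ is uniform on $[-\Delta_i/2,\Delta_i/2]$. It has mean zero and variance $2^{-2q_i}/3$.
\end{IEEEproof}

\subsection{Learning Procedure}
Training starts from a fixed $w^0$. In each round, $K$ clients are drawn uniformly without replacement. Each starts from the global model and performs $I$ local iterations
\begin{equation}
w_k\leftarrow w_k-\eta_t\nabla F_k\big(Q(w_k),\xi_k^t\big),
\end{equation}
where $t=1,2,\dots$ counts local iterations across rounds and $\xi_k^t$ is a mini-batch. The client-side part of each resulting model update is divided by its $\ell_\infty$ norm, stochastically rounded with precision $\qu$, and scaled back. The server-side part is left exact. The mean of the $K$ updates is added to the global model, which is denoted by $w^T$ after $T$ rounds. All draws use fresh randomness.

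This is the recursion analyzed in \cite[App.~A]{roth}. As in that proof, the quantizers are unbiased everywhere, and clipping, saturation and activation quantization are not modeled.

\section{Convergence Analysis}\label{sec:conv}
We first bound the gap at a finite horizon. We then give the matching lower bound and describe the worst-case floor.

\subsection{Upper Bound}
\begin{assumption}\label{asm}
For every client $k$:
\begin{itemize}
\item $F_k$ is $L$-smooth and $\mu$-strongly convex.
\item The stochastic gradient (SG) is unbiased and has variance at most $\sigma_k^2$ at every point.
\item The SGs computed during training have second moment at most $G^2$.
\end{itemize}
\end{assumption}
These are the conditions used in \cite{roth}. The third only names a constant: Appendix~\ref{app:one} shows that a finite $G$ exists under the first two.

\begin{theorem}\label{thm:up}
Let Assumption~\ref{asm} hold, and let $\eta_t=\frac{2}{\mu(t+\gamma)}$ with $\gamma=\max(8\kappa-1,I)$. Then for every $T\ge1$,
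\begin{equation}\label{eq:main}
\E F(w^T)-F(w^*)\le\frac{(L-\mu)Z}{24}(\ln\kappa+12)+\frac{\Lambda\,(\sigma^2+8\nu IG^2)}{\mu(TI+\gamma)}+R_T,
\end{equation}
where
\begin{gather*}
\Lambda=\ln\kappa+8,\qquad \sigma^2=\sum_{k=1}^N\frac{\sigma_k^2+L^2Z}{N^2},\qquad \nu=\frac{N-K}{K(N-1)}+\frac{\dc}{K2^{2\qu}},\\
R_T=\frac{3\mu\gamma^2(\|w^0-w^*\|^2+\kappa Z/6)}{TI(TI+\gamma)}
+\frac{8LG^2\big[(I-1)^2\big(\Lambda+3\ln(1+TI/\gamma)\big)+2\nu I^2\big]}{\mu^2(TI+\gamma)^2}.
\end{gather*}
The first term of $\nu$ is read as zero if $N=1$.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:up} contains the proof.
\end{IEEEproof}

\textit{Remark 1 (Comparison):} The floor \eqref{eq:old} exceeds $\kappa(L-\mu)Z/2$, and $\ln\kappa+12\le12\kappa$. Hence the floor in \eqref{eq:main} is always smaller. An extra bit divides it by four, whereas it asymptotically only halves \eqref{eq:old} when $\Gamma>0$. In the $1/T$ term of \cite{roth}, the noise is multiplied by $2\kappa/\mu$ and client sampling contributes a factor $I^2$. Here these become $\Lambda/\mu$ and $I$, although our numerical constants in this term are larger when $\kappa$ is small. Client drift and initialization appear only in $R_T=O(T^{-2}\ln T)$.

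\subsection{Lower Bound}
If the quantization error had the same law at every $w$, the mean update would be a gradient step on a smoothed loss. The rounding error depends on the position of $w$ in its cell, so the mean update can circulate. The next theorem shows that this circulation accounts for the whole leading term of the floor.

\begin{theorem}\label{thm:low}
There are absolute constants $\kappa_0,C_0$ with the following property. Fix $L,\mu$ with $\kappa\ge\kappa_0$, any $N,K,I$, and learning rates $\eta_t\in(0,1/L]$ with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. There is $d_0$ such that, whenever each of $\dc,\ds$ is zero or at least $d_0$, and for all $\qc,\qs$ and $\qu\ge2$, some $L$-smooth, $\mu$-strongly convex $F$ and some $w^0$ satisfy
\begin{equation}
\limsup_{T\to\infty}\ \E F(w^T)-F(w^*)\ \ge\ \frac{(L-\mu)Z}{24}\,(\ln\kappa-C_0\ln\ln\kappa).
\end{equation}
Here every client has the loss $F_k=F$, and $\sigma_k=0$.
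\end{theorem}
\begin{IEEEproof}
The construction is given in Appendix~\ref{app:low}.
\end{IEEEproof}

\textit{Remark 2 (Scope):} The learning rate of Theorem~\ref{thm:up} is covered, and neither the loss nor the dimension depends on $T$. The threshold $d_0$ produced by the proof is very large, and we do not estimate it. On the event used in the proof, all weights stay within $3\kappa\ln^3\kappa+1$ grid steps of zero. Theorem~\ref{thm:low} therefore remains true with the weight clipping of \cite{roth} when $\qc,\qs\ge2\log_2\kappa$.

\subsection{Worst-Case Asymptotic Gap}
Two elementary estimates complete the picture for small $\kappa$. In the setting of Theorem~\ref{thm:up}, let $\mathcal G=\limsup_T\E F(w^T)-F(w^*)$. Let $\mathcal G^*(L,\mu)$ be the supremum of $\mathcal G/Z$ over all dimensions, configurations, initial models and losses satisfying Assumption~\ref{asm}.

\begin{corollary}\label{cor}
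We always have $\mathcal G\le(L-\mu)^2Z/(8\mu)$, and in every configuration some loss has $\mathcal G=(L-\mu)^2Z/(8L)$. Consequently, with absolute constants and for all $L>\mu$,
\begin{equation}
\mathcal G^*(L,\mu)=\Theta\Big(\frac{(L-\mu)^2}{L}(1+\ln\kappa)\Big).
\end{equation}
Moreover, $\mathcal G^*\sim L\ln\kappa/24$ as $\kappa\to\infty$, and $\mathcal G^*\sim(L-\mu)^2/(8L)$ as $\kappa\to1$.
\end{corollary}
\begin{IEEEproof}
Both estimates are derived in Appendix~\ref{app:cor}.
\end{IEEEproof}

\textit{Remark 3 (Averaging):} The logarithm is specific to the final model. By the inexact-oracle argument of \cite{dgn}, recalled in Appendix~\ref{app:cor}, a weighted time average of the expected gaps is asymptotically at most $LZ/2$. The same then holds for the averaged model. For large $\kappa$ and the learning rate of Theorem~\ref{thm:up}, the expected gap in Theorem~\ref{thm:low} therefore has no limit.

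\section{Numerical Evaluation}\label{sec:num}
Table~\ref{tab} evaluates the bounds at the constants adopted for ResNet-18 in \cite{roth}: $L=0.097$, $\mu=0.05$, $\Gamma=0.6$, $d=11.2\times10^6$ and $I\le5$. We take $\qc=\qs=q$. The entries are values of the formulas, not training experiments.

For target accuracy $0.1$, the floor \eqref{eq:old} requires $15$ bits, and Theorem~\ref{thm:up} requires $11$. Since $\kappa=1.94$ is small, Corollary~\ref{cor} is sharper still. It shows that $10$ bits suffice and that $9$ bits fail for some loss. For $\kappa\ge6$, Theorem~\ref{thm:up} gives the smaller of our two upper bounds.

\begin{table}[h]
\centering
\caption{Bounds on the Worst-Case Error Floor.}\label{tab}
\begin{tabular}{cccc}
\toprule
$q$ & \eqref{eq:old} with the best admissible $\alpha$ & Upper bound, Corollary~\ref{cor} & Lower bound, Corollary~\ref{cor}\\
\midrule
9 & 4.2 & 0.24 & 0.12\\
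10 & 1.7 & 0.059 & 0.030\\
14 & 0.13 & $2.3\times10^{-4}$ & $1.2\times10^{-4}$\\
15 & 0.067 & $5.8\times10^{-5}$ & $3.0\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
The worst-case floor of the final GQ-FSL model is $(1+o(1))LZ\ln\kappa/24$ as $\kappa\to\infty$, and data heterogeneity does not increase it. The bound \eqref{eq:main} has no tuning parameter and can be used directly in the accuracy constraint of the energy minimization in \cite{roth}. Two questions remain open: whether the $\ln\ln\kappa$ term in Theorem~\ref{thm:low} can be removed, and how large the dimension must be for the logarithm to appear.

\appendices

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

\subsection{Additional Notation}
As in \cite{lifedavg}, we let all $N$ clients train and draw the participants only at aggregation. This does not change the law of the global models. Let $w_k^t$ be the model of client $k$ before iteration $t$, and let $\E_t$ condition on the history up to that point. Put $n=TI$, $\mathcal I=\{I,2I,\dots\}$, and
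\[
x_t=\frac1N\sum_kw_k^t,\qquad D_t=\frac1N\sum_k\|w_k^t-x_t\|^2,\qquad g_t=\frac1N\sum_k\E_t\nabla F_k(Q(w_k^t)).
\]
Then $x_1=w^0$, $x_{n+1}=w^T$, and $x_{t+1}=x_t-\eta_tg_t+\zeta_t$ with $\E_t\zeta_t=0$. Since $\eta_t\le2\eta_{t+I}$,
\begin{equation}\label{eq:noise}
\E D_t\le4(I-1)^2\eta_t^2G^2,\qquad
\E\|\zeta_t\|^2\le\eta_t^2\sigma^2+4\nu I^2\eta_t^2G^2\,\mathbf 1_{t\in\mathcal I}.
\end{equation}
For the first bound, $D_t$ is at most the mean squared displacement since the last aggregation, which consists of at most $I-1$ steps. For the second, the $N$ SGs are conditionally independent with variances at most $\sigma_k^2+L^2Z$. At $t\in\mathcal I$, sampling and uplink rounding add two further martingale differences. Their conditional variances sum to at most $\nu$ times the mean squared norm of the $N$ model updates, and each update has second moment at most $4I^2\eta_t^2G^2$.

With $U$ as in Lemma~\ref{lem:dither}, define $\Phi(y)=\E F(y+U)$. This function is $L$-smooth and $\mu$-strongly convex. Let $y^*$ be its minimizer. Since $\mu Z/6\le\Phi-F\le LZ/6$, for every $x$,
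\begin{equation}\label{eq:transfer}
F(x)-F(w^*)\le\Phi(x)-\Phi(y^*)+\frac{(L-\mu)Z}6,\qquad \mu\|y^*-w^*\|^2\le\frac{(L-\mu)Z}6 .
\end{equation}
The second inequality follows by adding the strong convexity bounds for $F(y^*)-F(w^*)$ and $\Phi(w^*)-\Phi(y^*)$. Finally, set
\[
b=\frac1{L+\mu},\qquad \delta_t=\frac b4(L-\mu)^2\Big(\frac Z3+D_t\Big),\qquad \epsilon_t=\eta_t\E\delta_t+\frac12\E\|\zeta_t\|^2 .
\]
Note that $\eta_t\le1/(4L)\le b/2$ for $t\ge1$.

\subsection{Bounds for One Local Iteration}\label{app:one}
\begin{lemma}\label{lem:key}
For every $y$, the vectors $e=g_t-\nabla\Phi(y)$ and $r=x_t-y$ satisfy
\begin{equation}\label{eq:key}
\ip er\ge b\|e\|^2+bL\mu\|r\|^2-\delta_t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By smoothness and strong convexity, $H_k(x)=\nabla F_k(x)-\frac{L+\mu}2x$ is $\frac{L-\mu}2$-Lipschitz. Let $X_k$ be the grid point nearest to $w_k^t+U$. Then
\[
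e-\tfrac{L+\mu}2r=\frac1N\sum_k\E_U\big[H_k(X_k)-H_k(y+U)\big].
\]
Jensen's inequality and Lemma~\ref{lem:dither} give
\[
\big\|e-\tfrac{L+\mu}2r\big\|^2\le\tfrac{(L-\mu)^2}4\big(\|r\|^2+D_t+Z/3\big).
\]
Expanding the square yields \eqref{eq:key}.
\end{IEEEproof}

Let $a_t=\E\|x_t-y^*\|^2$. Taking $y=y^*$ in \eqref{eq:key} and using $\eta_t\le2b$, we obtain
\begin{equation}\label{eq:dist}
a_{t+1}\le(1-2bL\mu\eta_t)a_t+2\epsilon_t\le(1-\mu\eta_t)a_t+2\epsilon_t .
\end{equation}

This also shows that $G$ is finite. In a round starting at $t$, the first two conditions of Assumption~\ref{asm} bound all SG second moments by $C(1+a_t)$, with $C$ independent of $t$. Using this bound in \eqref{eq:noise} gives $a_{t+I}\le(1-\mu\eta_t+C'\eta_t^2)a_t+C'\eta_t$. Hence $a_t$ is bounded.

Next consider the Moreau envelope $M_\lambda(x)=\min_y\{\Phi(y)+\|x-y\|^2/(2\lambda)\}$, with $M_0=\Phi$. In terms of the convex conjugate $\Phi^\star$,
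\begin{equation}\label{eq:dual}
M_\lambda(x)=\max_v\big\{\ip vx-\Phi^\star(v)-\tfrac\lambda2\|v\|^2\big\}.
\end{equation}
The maximizer is $v=\nabla M_\lambda(x)$, and it satisfies $v=\nabla\Phi(x-\lambda v)$. Since $\Phi^\star$ is $b$-strongly convex, $M_\lambda$ is $(\lambda+b)^{-1}$-smooth. Its minimum is $\Phi(y^*)$, attained at $y^*$.

\begin{lemma}\label{lem:env}
For deterministic $u\ge b$ and $u'=u+\eta_t(2-b/u)$,
\[
\E M_{u-b}(x_{t+1})\le\E M_{u'-b}(x_t)+\epsilon_t/u .
\]
\end{lemma}
\begin{IEEEproof}
Let $v=\nabla M_{u-b}(x_t)$. Inequality \eqref{eq:key} at $y=x_t-(u-b)v$ gives $(u-b)\ip{g_t-v}v\ge b\|g_t-v\|^2-\delta_t$. Therefore
\[
u\ip{g_t}v\ge u\|v\|^2+b\ip{g_t-v}{g_t}-\delta_t\ge\big(u-\tfrac b2\big)\|v\|^2+\tfrac b2\|g_t\|^2-\delta_t .
\]
By smoothness and $\eta_t\le b$,
\begin{align*}
\E_tM_{u-b}(x_{t+1})&\le M_{u-b}(x_t)-\eta_t\ip{g_t}v+\frac{\eta_t^2\|g_t\|^2+\E_t\|\zeta_t\|^2}{2u}\\
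&\le M_{u-b}(x_t)-\frac{u'-u}2\|v\|^2+\frac{\eta_t\delta_t+\frac12\E_t\|\zeta_t\|^2}u .
\end{align*}
By \eqref{eq:dual}, the first two terms of the last line sum to at most $M_{u'-b}(x_t)$.
\end{IEEEproof}

\subsection{Completing the Proof}
We use \eqref{eq:dist} for the first $m=\lfloor n/2\rfloor$ iterations and Lemma~\ref{lem:env} for the rest. If $m=0$, define $\eta_0$ by the same formula as $\eta_t$. Set $u_{n+1}=b$ and $u_t=u_{t+1}+\eta_t(2-b/u_{t+1})$ for $m<t\le n$. Let $H=\sum_{t=m+1}^n\eta_t$. Then
\begin{equation}\label{eq:H}
u_{m+1}\ge H,\qquad \tfrac23(n-m)\eta_m\le H\le2/\mu,\qquad \eta_m\le2\eta_n .
\end{equation}
The lower bound on $H$ is Jensen's inequality, since the mean of $t+\gamma$ over $m<t\le n$ is at most $\frac32(m+\gamma)$.

We have $\E M_{u_{m+1}-b}(x_{m+1})-\Phi(y^*)\le a_{m+1}/(2H)$ and $1-\mu\eta_t\le\big(\frac{t+\gamma-1}{t+\gamma}\big)^2$. Chaining the two recursions gives
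\begin{equation}\label{eq:chain}
\E\Phi(x_{n+1})-\Phi(y^*)\le\frac{\gamma^2a_1}{2H(m+\gamma)^2}+\sum_{t=1}^n\pi_t\epsilon_t,\qquad
\pi_t=\begin{cases}\eta_m^2/(H\eta_t^2),&t\le m,\\ 1/u_{t+1},&t>m.\end{cases}
\end{equation}
By \eqref{eq:H}, the first term is at most $3\mu\gamma^2a_1/(2n(n+\gamma))$. By \eqref{eq:transfer}, $a_1\le2\|w^0-w^*\|^2+\kappa Z/3$.

To bound the weights, put $p_t=\eta_t/u_{t+1}\le\frac12$ for $t>m$. The recursion for $u_t$ reads $2u_t-b=(2u_{t+1}-b)(1+2p_t)$, so
\[
\prod_{t>m}(1+2p_t)\le1+4H/b\le17\kappa .
\]
Also $u_t\ge u_{t+1}+\eta_t$, which gives $p_t^2\le\frac{3b}4(u_{t+1}^{-1}-u_t^{-1})$ and hence $\sum p_t^2\le\frac34$. From $\ln(1+2p)\ge2p-2p^2$ we get
\[
W:=\sum_{t>m}p_t\le\tfrac12\ln(17\kappa)+\tfrac34\le\tfrac\Lambda2-\tfrac32 .
\]
For $t\le m$ we use $m\eta_m/H\le\frac32$ and, if $m\ge1$,
\[
\frac1H\sum_{t\le m}\eta_t\le\frac32\cdot\frac{m+\gamma}m\ln\Big(1+\frac m\gamma\Big)\le\frac32+\frac32\ln\Big(1+\frac n\gamma\Big).
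\]
It follows that
\begin{equation}\label{eq:sums}
\sum_t\pi_t\eta_t\le\frac\Lambda2,\qquad \sum_t\pi_t\eta_t^2\le\frac{\Lambda\eta_m}2,\qquad \sum_t\pi_t\eta_t^3\le\frac{\eta_m^2}2\Big(\Lambda+3\ln\Big(1+\frac n\gamma\Big)\Big).
\end{equation}

It remains to sum over aggregation steps. The weights $\pi_t$ increase for $t>m$. Thus each $t\in\mathcal I$ with $m<t<n$ satisfies $\pi_t\eta_t^2\le\frac{2\eta_m}I\sum_{i=t+1}^{t+I}p_i$. Treating $t\le m$ and $t=n$ separately,
\begin{equation}\label{eq:agg}
\sum_{t\in\mathcal I,\,t\le n}\pi_t\eta_t^2\le\frac{3\eta_m}{2I}+\frac{2\eta_mW}I+\frac{\eta_n^2}b\le\frac{\Lambda\eta_m}I+2L\eta_n^2 .
\end{equation}
By \eqref{eq:noise},
\[
\epsilon_t\le\frac{(L-\mu)Z}{12}\eta_t+\frac{\sigma^2}2\eta_t^2+2\nu I^2G^2\eta_t^2\mathbf 1_{t\in\mathcal I}+L(I-1)^2G^2\eta_t^3 .
\]
Insert this in \eqref{eq:chain}, and apply \eqref{eq:sums}, \eqref{eq:agg} and $\eta_m\le4/(\mu(n+\gamma))$. Adding the term $(L-\mu)Z/6$ from \eqref{eq:transfer} gives \eqref{eq:main}.

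\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We first show that a gradient flow can climb to a height of about $\frac\delta2\ln\kappa$ if it switches among convex functions that differ by at most $\delta$. We then encode the switching times in rotating coordinates, which act as a clock. Next we build one loss whose gradients at grid points run both the clock and the switched flow, with $\delta$ close to $1/48$. Finally we show that the random iterates follow this flow for all time.

\subsection{Normalization}
Auxiliary symbols in this appendix are independent of those in Appendix~\ref{app:up}. It suffices to treat one submodel, of dimension $d$ and spacing $\Delta$. For two submodels we add the two losses. Their coordinates then evolve separately, and the rounds selected below are the same for both.

Divide the weights by $\Delta$ and the loss by $(L-\mu)\Delta^2$, and multiply the learning rates by $L-\mu$. The grid becomes $\mathbb Z^d$, and
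\[
\mu=\frac1{\kappa-1},\qquad L=1+\mu,\qquad Z=\frac d4,\qquad \eta_t\le\frac1{1+\mu}.
\]
We must produce a gap of $\frac d{96}(\ln\kappa-O(\ln\ln\kappa))$. Put $\eps=1/\ln\kappa$ and $\omega=\eps^{20}$. Throughout, $\kappa$ exceeds a large absolute constant, and $O(\cdot)$ hides absolute constants.

\subsection{A Switched Gradient Flow That Climbs}
\begin{lemma}\label{lem:switch}
Let $0<\delta\le1$. There are $n\le\eps^{-3}$, times $0=\tau_0<\dots<\tau_n\le\kappa$, and convex, $1$-smooth, $\omega$-Lipschitz functions $f_*,f_0,\dots,f_n$ on $\R^n$ with the following properties. First, $f_*\le f_j\le f_*+\delta$ and $\nabla f_0(0)=0$. Second, the path with $y(0)=0$ and $\dot y=-\mu y-\nabla f_j(y)$ on $(\tau_{j-1},\tau_j)$ satisfies
\[
f_*(y(\tau_n))-f_*(0)\ge\tfrac\delta2\big(\ln\kappa-O(\ln\ln\kappa)\big).
\]
\end{lemma}
\begin{IEEEproof}
\emph{A kernel.} Let $M=1/\eps$, $M'=M^2-\frac14$, $\alpha_1=2+1/M'$ and $\alpha_2=(\alpha_1+2)/(2M)$. Define
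\[
\rho(r)=e^{-|r|/2}(\alpha_1-|r|)-\alpha_2e^{-M|r|}.
\]
This function is $C^1$, and $\rho(0)\le3$. With $x=\frac14+\theta^2$, its Fourier transform at $\theta$ is
\[
\frac{\alpha_1+2}x-\frac1{x^2}-\frac{\alpha_1+2}{x+M'}=\frac{4M'\theta^2}{x^2(x+M')}\ge0 .
\]
Hence $\sqrt{uu'}\rho(\ln(u'/u))$ is a positive semidefinite kernel on $(0,\infty)$. Half of its squared distance is
\[
\Psi(u,u')=\tfrac12(u+u')\rho(0)-\sqrt{uu'}\rho(r),\qquad r=\ln(u'/u).
\]
Put $\bar\delta=\alpha_2(M+\frac12)=2+O(\eps)$. Differentiation gives
\begin{equation}\label{eq:kernel}
r-\partial_u\Psi(u,u')=\begin{cases}\bar\delta\,(1-e^{-(M-1/2)r}),&r\ge0,\\ r-\frac12\rho(0)-e^r+\alpha_2(M-\frac12)e^{(M+1/2)r},&r\le0.\end{cases}
\end{equation}
This is at most $\bar\delta$ for all $r$, and at most $3\eps$ for $0\le r\le\eps^2$.

\emph{Points and affine functions.} Let $n=\lfloor\eps^{-2}\ln(\kappa\eps^{43})\rfloor$, $u_j=\eps\kappa e^{-j\eps^2}$ and $h_j=u_{j-1}-u_j$. Then $h_j\ge\eps^2u_n\ge\eps^{-40}$. Realize the kernel at $u_0,\dots,u_n$ as a Gram matrix, and translate the first point to the origin. This gives $y_0=0,y_1,\dots,y_n\in\R^n$ with $\frac12\|y_i-y_j\|^2=\Psi(u_i,u_j)\le6\eps\kappa$. Define $\ell_0=0$ and, for $j\ge1$, the affine function
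\[
\ell_j(y)=(j-1)\eps^2+\frac{\|y-y_j\|^2-\|y-y_{j-1}\|^2}{2h_j}.
\]
Then $\ell_j(y_l)-(j-1)\eps^2$ is the mean of $-\partial_u\Psi(u,u_l)$ over $u\in[u_j,u_{j-1}]$. By \eqref{eq:kernel},
\[
\ell_j(y_l)\le l\eps^2+\bar\delta\quad\text{for all }j,l,\qquad \Psi(u_j,u_{j-1})\le3\eps h_j\quad\text{for }j\ge1 .
\]
The second bound implies $\ell_j(y_l)\ge l\eps^2-4\eps$ for $l\in\{j-1,j\}$, and $\|\nabla\ell_j\|^2\le6\eps/h_j\le6\eps^{41}$.

The functions $\hat\ell_j(y)=\ell_j(y)+\frac\mu2\|y-y_j\|^2-\frac\mu2\|y\|^2$ are affine. They are $\omega$-Lipschitz, because $\mu\|y_j\|=O(\kappa^{-1/2})$. Since $\frac\mu2\|y_i-y_l\|^2\le7\eps$, for every $i$ we have
\begin{equation}\label{eq:band}
\hat\ell_i-\hat\ell_j\le\bar\delta+11\eps
\end{equation}
at both ends of the segment $[y_{j-1},y_j]$, and hence on all of it. For $j=0$, \eqref{eq:band} holds at the point $0$.

\emph{Smoothing.} Put $\delta_1=\bar\delta+12\eps$. Let $f_*$ and $f_j$ be the Moreau envelopes, with parameter $1$, of $\max_i\hat\ell_i$ and $\max(\max_i\hat\ell_i,\hat\ell_j+\delta_1)$, respectively. They are convex, $1$-smooth and $\omega$-Lipschitz, and $f_*\le f_j\le f_*+\delta_1$.

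By \eqref{eq:band}, $\hat\ell_j+\delta_1$ is the only active term within distance $\omega$ of the $j$th segment. So $\nabla f_j=\nabla\hat\ell_j$ on that segment, and likewise $\nabla f_0(0)=0$. At $y=y_j+\theta\nabla\ell_j$ with $0\le\theta\le h_j$, the velocity of the flow is therefore $-(1+\mu\theta)\nabla\ell_j$. The flow carries $y_{j-1}$ to $y_j$ in time $\tau_j-\tau_{j-1}:=\mu^{-1}\ln(1+\mu h_j)\le h_j$. Moreover,
\[
f_*(y_n)-f_*(0)\ge\hat\ell_n(y_n)-\tfrac{\omega^2}2-\max_i\hat\ell_i(0)\ge n\eps^2-O(1)=\ln\kappa-O(\ln\ln\kappa).
\]
Finally, replace every function $f$ by $\varsigma^2f(\cdot/\varsigma)$, where $\varsigma^2=\delta/\delta_1<1$. This scales the path by $\varsigma$ and preserves the times and the regularity bounds. Since $\delta_1=2+O(1/\ln\kappa)$, the lemma follows.
\end{IEEEproof}

\subsection{A Periodic Schedule and Its Clock}
We fix $\delta\in[\frac1{50},\frac1{48}]$ later. Choose an integer $J=O(1/\eps)$ such that $P=2\pi2^J/\omega$ lies in $[2\kappa^2,4\kappa^2)$. Let $\lambda^0(s)\in\R^{n+1}$ be $P$-periodic, equal to the $j$th unit vector on $[\tau_{j-1},\tau_j)$ and to the $0$th unit vector on $[\tau_n,P)$. Set
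\[
\lambda(s)=\omega\int_{s-1/\omega}^s\lambda^0,\qquad V(s,y)=\mu y+\sum_{j=0}^n\lambda_j(s)\nabla f_j(y),
\]
and let $Y$ solve $\dot Y=-V(s,Y)$ with $Y(0)=0$.

We have $\|Y\|\le\omega/\mu\le\kappa$ at all times. On the part $[\tau_n+1/\omega,P]$ of each period only $f_0$ acts, so $\|Y\|$ decays at rate at least $\mu$. Hence $\|Y(lP)\|\le1$ for every integer $l\ge0$. Gradient flows of convex functions are nonexpansive, and $\omega\int_0^{\tau_n}\|\lambda-\lambda^0\|_1\le2n$. Thus $Y(lP+\tau_n)$ is within $1+2n$ of the endpoint in Lemma~\ref{lem:switch}. As $\omega(1+2n)\le1$,
\begin{equation}\label{eq:peak}
f_*(Y(lP+\tau_n))-f_*(0)\ge\tfrac\delta2\big(\ln\kappa-O(\ln\ln\kappa)\big)\qquad\text{for all }l\ge0.
\end{equation}

Let $\Omega=\mathrm{diag}(2^{-j}\omega)_{j=0}^J$, and define the clock $c^\circ(s)=e^{\mathrm i\Omega s}\mathbf 1\in\mathbb C^{J+1}$. We regard $\mathbb C^{J+1}$ as a real Euclidean space. If $r=\mathrm{dist}(s-s',P\mathbb Z)$, then
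\[
\|c^\circ(s)-c^\circ(s')\|\ge\tfrac12\min(1,\omega r),\qquad \|\lambda(s)-\lambda(s')\|_1\le2\min(1,\omega r).
\]
For the first bound, take the least $j$ with $2^{-j}\omega r\le\pi$, and use $|e^{\mathrm i\theta}-1|\ge2\theta/\pi$ on $[0,\pi]$. Either $j=0$ or $2^{-j}\omega r>\pi/2$.

By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $c^\circ(s)\mapsto\lambda(s)$ in this way and project onto the probability simplex. We obtain a $4$-Lipschitz, simplex-valued map $\hat\lambda$ with $\hat\lambda(c^\circ(s))=\lambda(s)$.

\subsection{Embedding in the Grid}
Write $z=(y,c)\in\R^m$, where $m=n+2J+2\le\eps^{-4}$. Let $\mathcal Z=\{z:\|y\|\le\kappa,\ \|c\|\le1/\eps\}$.

Let $\mathcal A\subset[-\sqrt3,\sqrt3]$ be a finite, equally spaced set with mean $0$ and variance $1$. Let $A$ be a $d\times m$ matrix whose rows list every element of $\mathcal A^m$ equally often, so that $A^{\mathsf T}A/d$ is the identity. Coordinates with the same row form a \emph{group}. We may assume that $|\mathcal A|^m$ divides $d$. Otherwise, give the fewer than $|\mathcal A|^m$ spare coordinates the loss $\frac\mu2x_i^2$ and start them at zero, where they stay. For large $d$ this does not affect the claimed bound.

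For $x\in\R^d$, let $|x|^2=\|x\|^2/d$, and let $\bar x$ replace each coordinate by its group mean. Define
\[
z(x)=(y(x),c(x))=\frac{A^{\mathsf T}x}d,\qquad x^\perp=x-Az(x),\qquad e(x)=\bar x-Az(x),\qquad B(x)=\frac1d\sum_i\beta(\bar x_i),
\]
where $\beta(\theta)=\{\theta\}(1-\{\theta\})$ and $\{\theta\}$ is the fractional part. The function $\beta$ is an increasing concave function of $\mathrm{dist}(\theta,\mathbb Z)$ that vanishes at zero. Hence $B$ is even and subadditive, and $B(x)\le|\bar x|$. An integer-valued variable with mean $\theta$ has variance at least $\beta(\theta)$. Therefore
\begin{equation}\label{eq:var}
|D^\perp|^2=|D-\bar D|^2+|e(D)|^2\ge B(D)+|e(D)|^2\qquad\text{for }D\in\mathbb Z^d.
\end{equation}

\begin{lemma}\label{lem:grid}
If $|\mathcal A|$ is large enough in terms of $\kappa$, the following hold for all $v\in\R^m$ with $\|v\|\le4\kappa$.
\begin{enumerate}
\item[(i)] Every $D\in\mathbb Z^d$ with $z(D)=v$ has $|D^\perp|^2\ge\eps^7\min(1,\|v\|)$.
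\item[(ii)] If $\|v\|\ge\eps^{-3}$, then $B(Av)\ge\frac16-\eps$, and every such $D$ has $|D^\perp|^2\ge\frac1{12}-\eps$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The quantity $|D^\perp|^2$ is at least the mean of $\mathrm{dist}(\ip av,\mathbb Z)^2$ over $a\in\mathcal A^m$, and $B(Av)$ is the mean of $\beta(\ip av)$. Both integrands are Lipschitz in $a$, uniformly for $\|v\|\le4\kappa$. For large $|\mathcal A|$, both means are thus within $\eps^{20}$ of the means over the cube $[-\sqrt3,\sqrt3]^m$.

Put $r=\|v\|_\infty\ge\eps^2\|v\|$. On the cube, condition on all entries of $a$ except one where $|v_j|=r$. Then $\ip av$ is uniform on an interval of length $l=2\sqrt3r$. If $l\ge1$, the two conditional means are at least $\lfloor l\rfloor/(12l)$ and $\lfloor l\rfloor/(6l)$. This proves (ii).

If $l\le1$, the first conditional mean is at least $l^2/12$. So it is always at least $\min(1,r)^2/24$. For $r>1/(4m)$, this gives $|D^\perp|^2\ge\min(1,r)/(100m)$. For $r\le1/(4m)$, integrality gives $|D|^2\ge\|D\|_1/d\ge r/2$, and so $|D^\perp|^2\ge r/2-mr^2\ge r/4$. Both cases imply (i).
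\end{IEEEproof}

\subsection{Construction of the Loss}
Let $\mathcal S=\{X\in\mathbb Z^d: z(X)\in\mathcal Z,\ \|X\|_\infty\le\kappa^2\}$. For $X\in\mathcal S$ with $z(X)=(y,c)$, define
\begin{align*}
\chi(X)&=\min\{1,\max(0,\,2-|e(X)|/\eps)\},\\
\Upsilon(X)&=\min\Big\{\tfrac1{12},\ \min_{v\in\mathcal Z}\big[B(X-Av)+\eps^{11}\|v-z(X)\|\big]\Big\},\\
p_y(X)&=(1-\chi(X))\nabla f_*(y)+\chi(X)\sum_j\hat\lambda_j(c)\nabla f_j(y),\\
p_c(X)&=-(\mathrm i\Omega+\mu)c,\qquad p=(p_y,p_c).
\end{align*}
The cutoff $\chi$ turns the switching off at grid points whose group means are atypical. The penalty $\Upsilon$ raises the loss at such points enough to preserve convexity.

\begin{lemma}\label{lem:loss}
For some $\delta=\frac1{48}-O(\eps)$, there is a $(1+\mu)$-smooth, $\mu$-strongly convex $F$ on $\R^d$ such that, for all $X\in\mathcal S$,
\begin{align}
F(X)/d&=f_*(y(X))+6\delta\,\Upsilon(X)+\tfrac14|X^\perp|^2+\tfrac\mu2|X|^2,\label{eq:val}\\
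\nabla F(X)&=Ap(X)+\tfrac12X^\perp+\mu X.\label{eq:grad}
\end{align}
\end{lemma}
\begin{IEEEproof}
We use the interpolation theorem of \cite{thg}. Finitely many triples $(x_i,\phi_i,g_i)$ are points, values and gradients of a convex $1$-smooth function if and only if
\[
\phi_j\ge\phi_i+\ip{g_i}{x_j-x_i}+\tfrac12\|g_i-g_j\|^2\qquad\text{for all }i,j.
\]
We apply it to the data prescribed for $F-\frac\mu2\|\cdot\|^2$. Take $X,X'\in\mathcal S$, mark quantities at $X'$ with a prime, and put $r=\|z-z'\|$ and $S=|(X-X')^\perp|^2$. After division by $d$, the orthogonal components leave a margin of $S/4-S/8$. The required inequality is therefore
\begin{equation}\label{eq:need}
\underbrace{f_*(y)-f_*(y')+\ip{p_y}{y'-y}}_{E_1}+6\delta\underbrace{(\Upsilon-\Upsilon')}_{E_2}+\underbrace{\ip{p_c}{c'-c}+\tfrac12\|p-p'\|^2}_{E_3}\le\frac S8 .
\end{equation}

\emph{The term $E_3$.} By \eqref{eq:var}, $|\chi-\chi'|\le\sqrt S/\eps$. Hence
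\[
\|p_y-p_y'\|\le\min(2\omega,r)+\omega\min(2,4\sqrt m\,r)+2\omega\sqrt S/\eps .
\]
Also $\|p_c\|\le2\omega/\eps$, $\|p_c-p_c'\|\le2\omega\|c-c'\|$ and $\|c-c'\|\le\frac2\eps\min(1,r)$. So $E_3\le O(\eps^{18})(\min(1,r)+S)$, which is $O(\eps)S$ by Lemma~\ref{lem:grid}(i).

\emph{The term $E_1$.} Freeze the coefficients in $p_y$ at $X$. Then $p_y$ is the gradient at $y$ of a convex function lying between $f_*$ and $f_*+\chi\delta$. Thus $E_1\le\min(\chi\delta,2\omega r)$. By Lemma~\ref{lem:grid}(i), $E_1\le2\eps^2S$ whenever $\chi=0$ or $r\le\eps^{-11}$.

\emph{The term $E_2$.} If $r\le\eps^{-3}$, then subadditivity, \eqref{eq:var} and Lemma~\ref{lem:grid}(i) give $E_2\le B(X-X')+\eps^{11}r\le(1+\eps)S$. If $r>\eps^{-3}$, then $E_2\le\frac1{12}\le(1+O(\eps))S$ by Lemma~\ref{lem:grid}(ii).

\emph{The remaining case $\chi>0$, $r>\eps^{-11}$.} Here $S\ge\frac1{12}-\eps$ and $\Upsilon\le B(X-Az)\le|e(X)|\le2\eps$. We claim that
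\begin{equation}\label{eq:far}
\tfrac16\le S+\Upsilon'+3\eps .
\end{equation}
This is immediate if $\Upsilon'=\frac1{12}$. Otherwise the minimizer $v$ in $\Upsilon'$ has $\|v-z'\|\le\eps^{-11}/12$, so $\|v-z\|\ge\eps^{-3}$. Then
\[
\tfrac16-\eps\le B(Az-Av)\le B(Az-X)+B(X-X')+B(X'-Av)\le2\eps+S+\Upsilon',
\]
which proves \eqref{eq:far}. It follows that $E_1+6\delta E_2\le6\delta(\frac16+\Upsilon-\Upsilon')\le6\delta(S+5\eps)$.

In every case the left side of \eqref{eq:need} is at most $(6\delta+C_1\eps)S$, with $C_1$ absolute and independent of $\delta$. Choose $\delta=\frac1{48}-C_1\eps/6$.
\end{IEEEproof}

\subsection{Completing the Proof}
From now on, $C$ may depend on $\kappa,K,I$ and the learning rates, but not on $d$ or $t$. Put $s_t=\sum_{i<t}\eta_i$ and $\Pi_t=\prod_{i<t}(1+\mathrm i\eta_i\Omega)$. We start from
\[
w^0=A(0,c_1),\qquad c_1=\prod_{t\ge1}e^{\mathrm i\eta_t\Omega}(1+\mathrm i\eta_t\Omega)^{-1}\,\mathbf 1 .
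\]
The product converges because $\sum\eta_t^2<\infty$. The matrices $\Pi_t$ and $\Pi_t^{-1}$ are uniformly bounded. Moreover, $\|\Pi_tc_1\|\le\sqrt{J+1}$ and $\Pi_tc_1-c^\circ(s_t)\to0$.

Number the active clients of each round $1,\dots,K$. Let $w_k^t$ be their models before iteration $t$, and write $X_k^t=Q(w_k^t)=w_k^t+\theta_k^t$. Let $\zeta^t$ be the mean uplink error added after iteration $t$. It is zero within a round and on the server side. Let $\vartheta$ be the first $t$ at which $z(w_k^t)\notin\frac12\mathcal Z$ for some $k$.

\emph{1) The queries lie in $\mathcal S$ before time $\vartheta$.} Put $a=\frac12+\mu$ and $R=\kappa\eps^{-3}$. We show by induction that $\|w_k^t\|_\infty\le3R$ for $t\le\vartheta$. This holds initially. For $t<\vartheta$ it implies $X_k^t\in\mathcal S$, since $\|z(\theta_k^t)\|\le\|\theta_k^t\|_\infty\le1$.

By \eqref{eq:grad}, $\nabla F(X)=aX+A(p(X)-z(X)/2)$ on $\mathcal S$. The rows of $A$ have norm at most $\sqrt{3m}$. Hence a local step has the form $w\mapsto(1-a\eta_t)w+a\eta_tv$ with $\|v\|_\infty\le R$, which preserves the bound. Over a round starting from $w$, the model updates are $h(v_k-w)$, with a common $h\in(0,1]$ and $\|v_k\|_\infty\le R$. Since $\qu\ge2$, the uplink errors have entries of size at most $2hR$. The new global model therefore has $\ell_\infty$ norm at most $3(1-h)R+hR+2hR=3R$.

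\emph{2) The time $\vartheta$ is infinite with high probability.} For $t<\vartheta$, a local step acts on the statistics of $w_k^t$ by
\begin{align*}
c&\leftarrow(1+\mathrm i\eta_t\Omega)c+\mathrm i\eta_t\Omega\,c(\theta_k^t),\\
e&\leftarrow(1-a\eta_t)e-a\eta_t\,e(\theta_k^t),\\
y&\leftarrow(1-\mu\eta_t)y-\mu\eta_t\,y(\theta_k^t)-\eta_tp_y(X_k^t).
\end{align*}
Aggregation averages these statistics and adds those of $\zeta^t$.

The entries of $\theta_k^t$ are conditionally independent, centered and bounded by $1$. The same holds for $\zeta^t$, with the bound $C\sum_{t-I<i\le t}\eta_i$. The statistics $c,e,y$ depend only on group means, and the number of groups does not depend on $d$. Consider the partial sums, stopped at $\vartheta$, of the statistics of $\eta_t\theta_k^t$ and of $\zeta^t$, where the $c$ increments are multiplied by $\Pi_{t+1}^{-1}$ and $e$ is measured in $|\cdot|$. These are $3(K+1)$ martingales, each of total variance at most $C/d$. By Doob's inequality, their maxima over all time have second moments at most $C/d$.

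Now unroll the three recursions. Completed rounds contribute the client average of the increments, and the current round contributes those of client $k$. For $e$ and $y$, the discount factors are monotone and lie in $[0,1]$, so summation by parts bounds the noise by a constant times the sum of the martingale maxima. For $c$, multiplication by $\Pi_t^{-1}$ gives the same conclusion. The terms $p_y$ contribute at most $\omega/\mu$ to $\|y\|$. Hence there is a random variable $\Xi$ with $\E\Xi^2\le C/d$ such that, for all $k$ and $t\le\vartheta$,
\begin{equation}\label{eq:Xi}
\|c(w_k^t)-\Pi_tc_1\|\le\Xi,\qquad |e(w_k^t)|\le\Xi,\qquad \|y(w_k^t)\|\le\omega/\mu+\Xi .
\end{equation}
Leaving $\frac12\mathcal Z$ forces $\Xi\ge1$. Thus $\mathbb P(\vartheta<\infty)\le C/d$.

\emph{3) The iterates follow $Y$.} Let $y_t=\frac1K\sum_ky(w_k^t)$. For $t<\vartheta$, write
\[
y_{t+1}=y_t-\eta_t\big(V(s_t,y_t)+r_t\big)+y(\zeta^t).
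\]
The maps $\hat\lambda$ and $\nabla f_j$ are Lipschitz, and $1-\chi\le|e|/\eps$. Therefore
\[
\|r_t\|\le C\max_k\big(\|y(X_k^t)-y_t\|+\|c(X_k^t)-c^\circ(s_t)\|+|e(X_k^t)|\big)\le C\big(\Xi+\max_k|\bar\theta_k^t|\big)+o(1).
\]
Here $o(1)$ is deterministic as $t\to\infty$. It covers $\Pi_tc_1-c^\circ(s_t)$ and the spread of the $y(w_k^t)$, which is at most $C$ times the sum of the learning rates in the current round.

The map $y\mapsto y-\eta_tV(s_t,y)$ is $(1-\mu\eta_t)$-Lipschitz. Since $V$ is Lipschitz and $Y$ is bounded, this map sends $Y(s_t)$ to within $C\eta_t^2$ of $Y(s_{t+1})$. Put $b_t=\E[\|y_t-Y(s_t)\|^2\mathbf 1_{t<\vartheta}]$. As $\zeta^t$ is conditionally centered, convexity of the square gives
\[
b_{t+1}\le(1-\mu\eta_t)b_t+\eta_t\big(C/d+o(1)\big)+\E\big[\|y(\zeta^t)\|^2\mathbf 1_{t<\vartheta}\big].
\]
The last term is summable and $\sum\eta_t=\infty$. Hence $\limsup_tb_t\le C/d$.

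\emph{4) The gap at the peaks.} Let $w$ be the global model at the start of a round, at a time $t<\vartheta$. All values of $Q(w)$ lie in $\mathcal S$. Smoothness, \eqref{eq:val} and Jensen's inequality give
\[
F(w)\ge\E_QF(Q(w))-(1+\mu)d/8\ge d\big(f_*(y(w))-\tfrac14\big).
\]
Also $F(w^*)\le F(0)=df_*(0)$, and the gap is nonnegative on $\{t\ge\vartheta\}$.

For each $l$, take the first round start $t$ with $s_t\ge lP+\tau_n$. The overshoot tends to zero as $l\to\infty$. By \eqref{eq:peak} and steps 2 and 3, for all sufficiently large $d$ the expected gaps along these rounds have limit inferior at least
\[
\frac{d\delta}2\big(\ln\kappa-O(\ln\ln\kappa)\big)=\frac d{96}\big(\ln\kappa-O(\ln\ln\kappa)\big).
\]
Undoing the normalization proves Theorem~\ref{thm:low}.

\section{Proof of Corollary~\ref{cor} and Remark 3}\label{app:cor}
We return to the notation of Appendix~\ref{app:up}. Repeat the proof of Lemma~\ref{lem:key}, comparing $X_k$ with $y$ instead of $y+U$. This gives \eqref{eq:key} and \eqref{eq:dist} with $F$, $w^*$ and $Z$ in place of $\Phi$, $y^*$ and $Z/3$. Hence $\limsup_t\E\|x_t-w^*\|^2\le(L-\mu)^2Z/(4L\mu)$. Multiplying by $L/2$ gives the upper estimate.

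For the example, give all clients exact gradients of $F(w)=\sum_i\Delta_i^2\varphi(w_i/\Delta_i)$. Here $\varphi'$ is continuous, $\varphi'(-\frac12)=(L-\mu)/4$, and $\varphi'$ has slope $L$ to the left of $-\frac12$ and slope $\mu$ to the right. Each coordinate of $\E\nabla F(Q(w))$ interpolates the corresponding coordinate of $\nabla F$ linearly between grid points. So this field is the gradient of an $L$-smooth, $\mu$-strongly convex function $\tilde F$. Since $\varphi'(-1)=-\varphi'(0)$, the minimizer of $\tilde F$ is $w^\circ=(-\Delta_i/2)_i$.

Inequalities \eqref{eq:key} and \eqref{eq:dist} now hold with $\tilde F$, $w^\circ$ and $0$ in place of $\Phi$, $y^*$ and $Z/3$. Thus $x_t\to w^\circ$ in mean square, and
\[
\mathcal G=F(w^\circ)-F(w^*)=\sum_i\Delta_i^2\frac{(L-\mu)^2}{32L}=\frac{(L-\mu)^2Z}{8L}.
\]
These two estimates determine $\mathcal G^*$ up to constants for bounded $\kappa$, and asymptotically as $\kappa\to1$. Theorems~\ref{thm:up} and~\ref{thm:low} do so for large $\kappa$.

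For Remark 3, convexity and smoothness at the query points give $\ip{g_t}{x_t-w^*}\ge F(x_t)-F(w^*)-\frac L2(Z+D_t)$. Expanding $\E\|x_{t+1}-w^*\|^2$ and using \eqref{eq:noise}, the partial sums of $\eta_t(\E F(x_t)-F(w^*)-LZ/2)$ are bounded above. Replacing $x_t$ by the latest global model changes $\E F(x_t)$ by at most a constant times $\eta_t$, so they remain bounded above. Dividing by the sum of the learning rates proves the claim for the gaps. Convexity gives it for the averaged model.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{thapa} C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{Proc. AAAI}, 2022.
\bibitem{bc} M. Courbariaux, Y. Bengio, and J.-P. David, ``BinaryConnect: Training deep neural networks with binary weights during propagations,'' in \emph{Proc. NeurIPS}, 2015.
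\bibitem{roth} I. Roth and L. Lampe, ``GQ-FSL: Green quantized federated split learning framework for wireless edge networks,'' arXiv:2607.29659, 2026.
\bibitem{kim} M. Kim, W. Saad, M. Mozaffari, and M. Debbah, ``Green, quantized federated learning over wireless networks: An energy-efficient design,'' \emph{IEEE Trans. Wireless Commun.}, vol. 23, 2024.
\bibitem{lifedavg} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020.
\bibitem{zheng} S. Zheng, C. Shen, and X. Chen, ``Design and analysis of uplink and downlink communications for federated learning,'' arXiv:2012.04057, 2020.
\bibitem{litrain} H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, ``Training quantized nets: A deeper understanding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{eamaz} A. Eamaz, ``What does straight-through SGD converge to? Rounded activations and quantized weights,'' arXiv:2612.41547.
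\bibitem{dgn} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.
\bibitem{harvey} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{Proc. COLT}, 2019.
\bibitem{zamani} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134, 2023.
\bibitem{grimmer} B. Grimmer and Q. Shen, ``Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization,'' arXiv:2610.42048, 2026.
\bibitem{condat} L. Condat and P. Richt\'arik, ``Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent,'' arXiv:2611.32428, 2026.
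\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{goujaud} B. Goujaud, A. Dieuleveut, and A. Taylor, ``Counter-examples in first-order optimization: A constructive approach,'' arXiv:2303.10503, 2023.
\bibitem{schuchman} L. Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol. 12, 1964.
\end{thebibliography}

\end{document}
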